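# Exact sampling and dimension-free parallel estimation from drift conditions alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown (2024) showed that a drift condition, without any convergence analysis, bounds the error of an estimator built from many short Markov chains. The price is an importance sampling step whose cost is usually exponential in the dimension. We show that a drift condition can replace the importance weights. Along an annealing path, it defines a killed jump process whose survivors are exact draws from the target. The survival probability is $e^{-A}$, where $A$ is the slack in the moment bound implied by the drift condition. For lattice models, we prove that this exponential cost disappears once the slack per coordinate is below an inverse polynomial in the size and range of the drift functions. Local expectations then have unbiased parallel estimators whose variance and cost do not depend on the number of coordinates, and the whole target can be sampled in polynomial time. The Markov chains may be reducible. For targets built from random data, small slack on average suffices for polynomial-time sampling. This covers random fields that are weakly mixing in expectation along the tempering path, in any lattice dimension and without monotonicity.

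## 1 Introduction

Markov chain Monte Carlo estimates integrals against a target $\Pi$ by running a chain until it is close to equilibrium. Parallel hardware favors many short runs over one long run, but averaging more runs does not reduce their bias. The usual way to bound the bias combines a drift condition with a minorization condition. The drift condition is often easy to verify and scales well. The minorization condition is what makes the resulting bounds deteriorate in high dimensions (Qin and Hobert, 2021).

Brown (2024) removed the minorization condition. His many-short-chains estimator starts chains from an importance sample and runs them until they return to a sublevel set of the drift function. Its mean squared error bound contains the factor $\int (d\Pi/dQ)\,d\Pi$, where $Q$ is the proposal, and this factor typically grows exponentially with the dimension. He leaves open what the chains gain over self-normalized importance sampling, and how the drift condition should be chosen. Behind both questions lies a larger one: can drift conditions alone certify efficient estimation in high dimensions?

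We give a positive answer, using drift conditions along a path from $Q$ to $\Pi$. An inequality $\mathcal PV-V\le -f+K$ implies $\int f\,d\Pi\le K$, and we call the gap in this bound the *slack*. Section 2 turns the inequality into a killed jump process. Theorem 1 shows that its survivors have exactly the law $\Pi$, and that it survives with probability $e^{-A}$, where $A$ is the total slack. No reversibility, irreducibility or moment condition on the importance weights is needed.

The main results are in Section 4. For a lattice model with $n$ coordinates, $A$ is normally proportional to $n$. Theorem 2 shows that if the constant of proportionality is small enough, local expectations can be estimated at a cost independent of $n$, and $\Pi$ can be sampled in polynomial time. Theorem 3 gives polynomial-time sampling when the slack is small only on average over random data. The threshold is polynomial in the range of the drift functions, so it can be met by enlarging that range. Sections 5 and 6 give examples.

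Several ingredients have precedents. The identity behind Theorem 1 belongs to the family of annealed importance sampling (Jarzynski, 1997; Neal, 2001), and especially to its versions with added transport (Vaikuntanathan and Jarzynski, 2008; Holderrieth et al., 2025). Killing is used to correct a Markov process by Wang et al. (2021), and Kendall (2004) obtains perfect simulation from drift together with minorization. The observation here is that a drift inequality is exactly the condition under which the annealing weight becomes a survival probability.

For lattice models, efficient samplers usually rest on spatial mixing (Feng et al., 2022; Anand and Jerrum, 2022). The closest works are Ma et al. (2025) and Yin and Khemani (2026). They build local dynamics along paths with uniformly decaying correlations, and the latter deduce a spectral gap. Our hypotheses are one-sided, may hold only on average, and do not imply a spectral gap. With random interactions, earlier results use strong mixing (Cesi et al., 1997), two dimensions (van den Berg, 1997) or monotonicity (El Alaoui et al., 2023). Our proof reduces the problem exactly to a product measure conditioned to avoid rare local events. Algorithms for such measures are well studied (Moitra, 2019; Liu et al., 2026), and the main new step is the reduction. We give complete proofs because our variables are continuous and, in Theorem 3, some of the events are not rare.

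## 2 The killed drift estimator

Let $\mathbf X$ be a standard Borel space and write $\mu g=\int g\,d\mu$. All functions and kernels are jointly measurable in state and time. Fix a proposal $Q$ and functions $f_t:\mathbf X\to\mathbb R$, and for $t\in[0,1]$ define
$$w_t=\exp\Big(\int_0^t f_s\,ds\Big),\qquad Z_t=Qw_t,\qquad \Pi_t(dx)=\frac{w_t(x)\,Q(dx)}{Z_t}.$$
The target is $\Pi=\Pi_1$. For each $x$, we assume that $f_t(x)$ is locally integrable on $[0,1)$ and that its positive part is integrable on $[0,1]$. We also assume $\int_0^1Q(|f_t|w_t)\,dt<\infty$ and $Z_1>0$. Then $\log Z_t=\int_0^t\Pi_sf_s\,ds$.

For example, if $Q$ is a prior and $f_t$ is the log-likelihood, this is the tempering path. The weight $w_1$ may vanish, so hard constraints are allowed.

We allow a finite family of kernels, indexed by $v\in\Lambda$. With one kernel, the following inequality has the form of Assumption 1 in Brown (2024).

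**Assumption 1.** (Drift condition) There are Markov kernels with $\Pi_t\mathcal P_{v,t}=\Pi_t$, functions $V_{v,t}:\mathbf X\to[0,\infty)$ and numbers $K_t$ such that, everywhere on $\mathbf X$,
$$\sum_{v\in\Lambda}\big(\mathcal P_{v,t}V_{v,t}-V_{v,t}\big)\le -f_t+K_t .$$
With $V_t=\sum_vV_{v,t}$, the functions $K_t$, $\Pi_tV_t$ and $V_t(x)$, for each $x$, are integrable over $t\in[0,1]$.

Integrating the inequality gives $\Pi_tf_t\le K_t$ for almost every $t$. The *slack* is
$$A=\int_0^1(K_t-\Pi_tf_t)\,dt\ \ge 0 .$$
Define a jump kernel and a killing rate by
$$J_t(x,dy)=\sum_v\mathcal P_{v,t}(x,dy)\,V_{v,t}(y),\qquad \kappa_t(x)=K_t-f_t(x)+V_t(x)-J_t(x,\mathbf X).$$
The drift inequality says precisely that $\kappa_t\ge0$.

**Algorithm 1.** (Killed drift estimator)

1. Draw $M$ independent initial states from $Q$.
2. Run each one independently over $t\in[0,1]$. From state $x$, jump to $dy$ at rate $J_t(x,dy)$ and die at rate $\kappa_t(x)$.
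3. Return the average $\hat\varphi_M$ of $\varphi(X_1)$ over the survivors, or $0$ if there are none.

If $V_{v,t}\le B$, the jumps can be simulated by giving each $v$ a Poisson clock of rate $B$. When it rings, propose $y$ from $\mathcal P_{v,t}$ and accept with probability $V_{v,t}(y)/B$. The killing rate requires $\mathcal P_{v,t}V_{v,t}$, which is the quantity one usually computes to verify a drift condition.

## 3 Exact sampling and mean squared error under drift conditions

**Theorem 1.** *Under Assumption 1, each run of Algorithm 1 satisfies*
$$\mathbb P(\text{survival},\ X_1\in\cdot\,)=e^{-A}\,\Pi(\cdot),$$
*and its expected number of jumps is at most $\int_0^1\Pi_tV_t\,dt$. For every $\varphi\in L^2(\Pi)$,*
$$\mathbb E\,|\hat\varphi_M-\Pi\varphi|^2\le \frac{2e^{A}\,\Pi(\varphi^2)}{M}.$$

The size of the drift function thus controls the length of the chains, and the slack controls their number. If the drift function solves the Poisson equation for $f_t$, no chain dies.

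With $V=0$, the algorithm is ordinary rejection sampling. This shows that the factor $e^A$ cannot be improved without more structure. If $\Pi$ is $Q$ conditioned on an unknown set of probability $e^{-A}$, then order $e^A$ evaluations are needed just to find that set.

A geometric drift condition bounds the slack when it controls the fluctuations of $f_t$.

**Proposition 1.** *Suppose $\Pi_t\mathcal P_t=\Pi_t$ and $\mathcal P_tW_t\le\gamma W_t+b_0$, with $W_t\ge 0$, $\gamma\in[0,1)$ and $b_0>0$. Suppose $|f_t-m_t|\le\sqrt{W_t}$ for numbers $m_t$, where $m_t$ and each $W_t(x)$ are integrable in $t$. Then Assumption 1 holds with*
$$A\le2\sqrt{b_0/(1-\gamma)}.$$

If $b_0/(1-\gamma)$ is of the order of the dimension $n$, then $e^{O(\sqrt n)}$ chains suffice. The next section removes the dependence on $n$ for lattice models.

## 4 Dimension-free results under local drift conditions

Let $\Lambda=(\mathbb Z/N\mathbb Z)^d$ with the $\ell^\infty$ distance, and let $n=N^d$. The lattice dimension $d$ is fixed and the number of coordinates $n$ is large. Let $\mathbf X=\prod_v\mathbf X_v$ and $Q=\bigotimes_vQ_v$.

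**Assumption 2.** (Local drift condition) Assumption 1 holds with $f_t=\sum_vf_{v,t}$ and $K_t=\sum_vK_{v,t}$. There are integers $B,R\ge1$ such that, for all $v$ and $t$:

- $f_{v,t}$ and $V_{v,t}$ depend only on the coordinates in the ball $\Lambda_v$ of radius $R$ about $v$;
- $\mathcal P_{v,t}$ reads and changes only those coordinates;
- $V_{v,t}\le B$ and
$$\kappa_{v,t}:=K_{v,t}-f_{v,t}+V_{v,t}-\mathcal P_{v,t}V_{v,t}\ \ge0 .$$

We call $(Q_v,f_v,K_v,V_v,\mathcal P_v)$ the *local objects* at $v$. *Cost* counts arithmetic operations, draws from $Q_v$ or $\mathcal P_{v,t}$, evaluations of $V_{v,t}$ or $\mathcal P_{v,t}V_{v,t}$, and integrals of $\kappa_{v,t}(x)$ over a time interval.

Let $(X_t)$ now denote the jump process run without killing. The probability that site $v$ would kill it is
$$q_v=1-\mathbb E\exp\Big(-\int_0^1\kappa_{v,t}(X_t)\,dt\Big).$$
This can be estimated by simulation, with no knowledge of $\Pi$.

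A long sequence of clock rings can carry information across the lattice, and simply forbidding such sequences could bias $X_1$. The key step is to add further points that make this conditioning harmless. Define the *marks* at $v$ to be the rings of its clock, accepted or not, together with extra points placed at rate
$$B-V_{v,t}(X_t)+\mathcal P_{v,t}V_{v,t}(X_t)\in[0,2B]. \tag{1}$$
The extra points do not affect the path. The following property is reminiscent of the output theorem of Burke (1956).

**Proposition 2.** *Under Assumption 2, conditionally on survival, the marks at the different sites are independent Poisson processes of rate $2B$, and they are independent of $X_1$.*

We may therefore forbid long sequences of marks without changing the law of $X_1$. This gives an exact representation of finite range.

**Proposition 3.** *Under Assumption 2, let $m\ge3e^2B(4R+1)^d$ be an integer and let $L=5Rm$. There are independent random variables $(\omega_v)$, events $F_v$ and maps $\Phi_v$ with the following properties.*

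1. *$F_v$ and $\Phi_v$ depend only on the $\omega_u$ with $u$ within distance $L$ of $v$.*
2. *With positive probability no $F_v$ occurs, and conditionally on this, $(\Phi_v)_{v\in\Lambda}$ has law $\Pi$.*
3. *$\mathbb P(F_v)\le q_v+e^{-m}$ and $\sum_v\mathbb P(F_v)\le(4L+1)^dA+ne^{-m}$.*

We can now state the main results. In both, $\epsilon=(2BR)^{-\alpha}$, where $\alpha$ is a constant depending only on $d$. The constant $C$ depends only on $d$, $B$ and $R$.

**Theorem 2.** *Let Assumption 2 hold. Suppose either that $q_v\le\epsilon$ for all $v$, or that the local objects are translation invariant and $A\le\epsilon n$.*

1. *For every bounded $\varphi$ depending on $j\ge1$ coordinates, a random variable $S(\varphi)$ with mean $\Pi\varphi$ can be simulated at expected cost at most $C^j$. For independent copies,*
$$\mathbb E\Big|\frac1M\sum_{i=1}^MS^i(\varphi)-\Pi\varphi\Big|^2\le\frac{C^j\|\varphi\|_\infty^2}{M}.$$
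2. *For every $\delta\in(0,1)$, a draw whose law is within $\delta$ of $\Pi$ in total variation can be simulated at expected cost at most $Cn^3\delta^{-2}\log(2n/\delta)$.*

The hypotheses do not force the usual Markov chains to converge. For example, let the coordinates be Bernoulli variables with a very small mean, and let $D_v$ be the event that $x_v$ differs from a neighbor. Take $V=0$, $K=0$ and $f_{v,t}=-1_{D_v}/(1-t)$. Then $q_v=Q(D_v)$ is small. Yet $\Pi$ is supported on the two constant configurations, and no Gibbs update of a proper subset of coordinates moves between them.

For a posterior distribution, the local objects depend on the data. A large data set will contain some atypical regions where $q_v$ is large. The next theorem tolerates them.

**Theorem 3.** *Let the local objects be functions of random data $Y$, and let Assumption 2 hold with $\kappa_{v,t}\le B$ for every value of $Y$. Suppose the objects indexed by any two sets more than $4R$ apart are independent. Suppose either that $\mathbb E_Yq_v\le\epsilon$ for all $v$, or that the law of the objects is translation invariant and $\mathbb E_YA\le\epsilon n$.*

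*Then, with probability at least $1-1/n$ over $Y$, the following holds for every $\delta\in(0,1)$. A draw whose law is within $\delta$ of $\Pi$ in total variation can be simulated at expected cost at most $Cn^C\delta^{-2}\log(2n/\delta)$.*

## 5 Toy example: Autoregressive process

Let $\Pi=N(0,I_n)$ and $Q=N(0,\sigma^2I_n)$ with $0<\sigma<1$. The importance sampling factor in the bound of Brown (2024) is
$$\int\frac{d\Pi}{dQ}\,d\Pi=\Big(\frac{\sigma^2}{\sqrt{2\sigma^2-1}}\Big)^n$$
when $\sigma^2>1/2$. It grows exponentially in $n$, and it is infinite when $\sigma^2\le1/2$.

Put $a=\log(1/\sigma)$, $\sigma_t=\sigma^{1-t}$ and $f_t(x)=a\|x\|^2/\sigma_t^2$, so that $\Pi_t=N(0,\sigma_t^2I_n)$. For $\rho\in[0,1)$, take the autoregressive kernel
$$\mathcal P_t(x,\cdot)=N\big(\rho x,(1-\rho^2)\sigma_t^2I_n\big).$$
The quadratic drift function $V_t=f_t/(1-\rho^2)$ satisfies
$$\mathcal P_tV_t-V_t=-f_t+an .$$
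Hence $A=0$. By Theorem 1, every chain survives and ends at an exact draw from $\Pi$, after at most $an/(1-\rho^2)$ jumps on average.

The same identity holds with $\rho=0$ for the kernel that redraws $\|x\|$ and keeps the direction of $x$ fixed. That kernel is reducible, and the output is still exact.

## 6 Bayesian image restoration with the block Gibbs sampler

Let the pixels $x_v$ be independent and identically distributed on a finite set under the prior $Q$. Observation $Y_v$ is a noisy function of the pixels within distance $r$ of $v$, with the same noise model at every site. Suppose its log-likelihood $\psi_v(x)$ takes values in $[0,B]$ after adding a constant. The posterior is
$$\Pi(dx)\propto\exp\Big(\sum_v\psi_v(x)\Big)Q(dx).$$
Assume that the law of $Y$ is translation invariant and that observations indexed by sets more than $2r$ apart are independent. This holds when the data come from the model. The same setting includes spin glasses and random field models with bounded, independent and identically distributed interactions.

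Take $f_{v,t}=V_{v,t}=\psi_v$. Let $\mathcal P_{v,t}$ redraw the ball of radius $R_0$ about $v$ from its conditional law under $\Pi_t$, and put $K_{v,t}=\max_x\mathcal P_{v,t}\psi_v(x)$. The mean slack per pixel is
$$a(R_0)=\mathbb E_Y\int_0^1\Big(\max_x\mathcal P_{v,t}\psi_v(x)-\Pi_t\psi_v\Big)dt .$$
It measures how much a boundary condition at distance $R_0$ can improve the fit to one observation.

**Proposition 4.** *If $a(R_0)\le(2B(R_0+2r))^{-\alpha}$ for some integer $R_0\ge1$, then the conclusion of Theorem 3 holds for the posterior, with $R=R_0+2r$.*

Replacing $\Pi_t\psi_v$ by $\min_x\mathcal P_{v,t}\psi_v(x)$ gives an upper bound on $a(R_0)$ that involves only one finite block. Suppose the expected influence of the boundary decays exponentially in $R_0$, uniformly in $t$. This is weak mixing in expectation, as studied by van den Berg (1997), along the tempering path. The criterion then holds for some $R_0$ independent of $n$, so $\Pi$ can be sampled in polynomial time. We are not aware of an earlier polynomial-time guarantee under this hypothesis for non-monotone models with $d\ge3$.

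Theorem 1 also gives a result with no lattice geometry.

**Proposition 5.** *Fix the data, and replace the torus by any graph on $n$ vertices with degrees at most $\Delta$. Suppose $\max_x\mathcal P_{v,t}\psi_v(x)-\Pi_t\psi_v\le C_0e^{-c_0R_0}$ for all $v$, $t$ and $R_0$. Then $\Pi$ can be sampled exactly in expected time $\exp(O(n^{1-c}))$, where $c>0$ depends only on $c_0$ and $\Delta$.*

## 7 Discussion and conclusions

Once drift conditions are placed along a path, the gain over importance sampling has a simple description: the second moment of the weights is replaced by $e^A$. A good drift function is one that makes the bound $\Pi_tf_t\le K_t$ nearly sharp. On a lattice, a fixed accuracy per coordinate is enough to remove the exponential cost.

The results have limitations. Algorithm 1 uses $\mathcal P_{v,t}V_{v,t}$ itself, not just an upper bound on it. The constants in Section 4 are large, and the degree of the polynomial in Theorem 3 depends on $B$ and $R$. Those theorems are therefore complexity guarantees rather than practical recommendations. Their samplers are approximate, although the estimator in Theorem 2 is unbiased. We do not know the best exponent $\alpha$, or whether there is an analogue for densely dependent models such as logistic regression.

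## A Supporting technical results for Section 3

*Proof of Theorem 1.* Let $\lambda_t=K_t-f_t+V_t=J_t(\cdot,\mathbf X)+\kappa_t$ be the total event rate. Let $\mu_t$ be the law of $X_t$ restricted to the event that the process is alive and has made finitely many jumps. Decomposing by the number of jumps shows that $(\mu_t)$ is the sum of the Picard series, and hence the minimal nonnegative solution, of
$$\mu_t(dy)=e^{-\int_0^t\lambda_r(y)dr}\,Q(dy)+\int_0^te^{-\int_s^t\lambda_r(y)dr}\,(\mu_sJ_s)(dy)\,ds. \tag{2}$$

Put $u_t=\exp\int_0^t(f_s-K_s)\,ds$ and $\nu_t=u_tQ$. Since $\nu_t$ is a multiple of $\Pi_t$, invariance gives $\nu_tJ_t=V_t\nu_t$. Also $\partial_tu_t=-\lambda_tu_t+V_tu_t$. By variation of constants, $(\nu_t)$ solves (2). At $t=1$ this includes the set where $w_1=0$, on which both sides vanish.

Thus $\eta_t=\nu_t-\mu_t$ is nonnegative and solves (2) without its first term. Tonelli's theorem and the identity
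$$e^{-\int_s^1\lambda_r dr}+\int_s^1\lambda_te^{-\int_s^t\lambda_rdr}\,dt=1$$
give
$$\eta_1(\mathbf X)+\int_0^1\eta_t\lambda_t\,dt=\int_0^1(\eta_sJ_s)(\mathbf X)\,ds\le\int_0^1\eta_s\lambda_s\,ds .$$
The last integral is at most $\int_0^1\nu_s\lambda_s\,ds<\infty$. Hence $\eta_1=0$.

Since $\nu_t(\mathbf X)=\exp\big(-\int_0^t(K_s-\Pi_sf_s)\,ds\big)\le1$, we obtain $\mu_1=e^{-A}\Pi$. The expected number of jumps is
$$\int_0^1(\mu_tJ_t)(\mathbf X)\,dt\le\int_0^1\nu_tV_t\,dt\le\int_0^1\Pi_tV_t\,dt .$$
In particular, the process does not explode.

The number $M'$ of survivors is binomial with parameters $M$ and $e^{-A}$. Given $M'$, the survivors are independent draws from $\Pi$. The mean squared error is therefore
$$\operatorname{Var}_\Pi(\varphi)\,\mathbb E[1/M';\,M'\ge1]+(\Pi\varphi)^2\,\mathbb P(M'=0).$$
Both coefficients are at most $2\,\mathbb E[1/(M'+1)]\le2e^A/M$. ∎

*Proof of Proposition 1.* Let $s^2=b_0/(1-\gamma)$ and $V_t=W_t/(2s(1-\gamma))$. Since $\sqrt{W_t}\le s/2+W_t/(2s)$,
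$$\mathcal P_tV_t-V_t\le-\frac{W_t}{2s}+\frac s2\le-\sqrt{W_t}+s\le-f_t+m_t+s .$$
Take $K_t=m_t+s$. By invariance and Jensen's inequality, $\Pi_t(W_t\wedge c)\le\Pi_t((\gamma^iW_t+s^2)\wedge c)$ for all $i$ and $c$. Letting $i\to\infty$ and then $c\to\infty$ gives $\Pi_tW_t\le s^2$. Hence $\Pi_tf_t\ge m_t-s$ and $A\le2s$. ∎

## B Supporting technical results for Section 4

### B.1 The finite-range representation

*Proof of Proposition 2.* At site $v$, accepted rings occur at rate $\mathcal P_{v,t}V_{v,t}$. By (1), rejected rings and extra points together occur at rate $2B-V_{v,t}$.

Fix measurable functions $\theta_v:[0,1]\to[0,1]$. In addition to the original killing, kill the process at each mark $(v,t)$ with probability $1-\theta_v(t)$. The resulting process has jump kernel $\sum_v\theta_v(t)\mathcal P_{v,t}(x,dy)V_{v,t}(y)$ and killing rate
$$\kappa_t+\sum_v(1-\theta_v(t))\big(2B-V_{v,t}+\mathcal P_{v,t}V_{v,t}\big).$$
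This is exactly the process of Algorithm 1 for the drift functions $\theta_v(t)V_{v,t}$ and the constants $K_t+2B\sum_v(1-\theta_v(t))$. Theorem 1 gives
$$\mathbb E\Big[\prod_{\text{marks }(v,t)}\theta_v(t);\ \text{survival},\ X_1\in\cdot\,\Big]=\exp\Big(-2B\sum_v\int_0^1(1-\theta_v(t))\,dt\Big)\,e^{-A}\,\Pi(\cdot).$$
The first factor on the right is the generating functional of independent Poisson processes of rate $2B$. Generating functionals determine laws, so the claim follows. ∎

*Proof of Proposition 3.* Let $\omega_v$ consist of the following independent items:

- the initial coordinate at $v$;
- the rings at $v$, with seeds for their proposals and acceptances;
- a Poisson process of *spare points* of rate $2B$, with uniform variables used to thin it to the rate (1);
- a standard exponential variable $E_v$.

Survival is the event that $\int_0^1\kappa_{v,t}(X_t)\,dt\le E_v$ for every $v$.

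A *chain of length $i$ from $v$* is a sequence of points $(u_1,t_1),\dots,(u_i,t_i)$ with $t_1>\dots>t_i$, such that consecutive sites in $v,u_1,\dots,u_i$ are within distance $2R$. Among all rings and spare points, the expected number of chains of length $m$ from $v$ is at most
$$\frac{(3B(4R+1)^d)^m}{m!}\le e^{-m}. \tag{3}$$

Let $X^v$ be the path computed from the initial coordinates within distance $2Rm+R$ of $v$ and the rings within distance $2Rm$. We claim that if no chain of rings from $v$ has length $m$, then $X^v=X$ on $\Lambda_v$ at all times.

To see this, consider the set of rings that end some chain of rings from $v$. They all lie within distance $2Rm$ of $v$. The set contains every ring whose ball meets $\Lambda_v$. With each of its rings, it also contains every earlier ring whose ball meets the ball of that ring. By induction in time, each ring in the set has the same input and output in the two simulations. This proves the claim.

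Put
$$\Phi_v=X^v_1(v),\qquad H_v=\int_0^1\kappa_{v,t}(X^v_t)\,dt .$$
Define *local marks* by thinning the spare points at each site $u$ with $X^u$ in place of $X$. Let $G_v$ be the event that some chain of local marks from $v$ has length $m$, and let
$$F_v=G_v\cup\{H_v>E_v\}.$$
Property 1 holds because $4Rm+R\le L$.

Rings are both marks and local marks. If there is no chain of rings of length $m$, the marks and local marks coincide. Hence no $F_v$ occurs if and only if the process survives and there is no chain of marks of length $m$. On this event $(\Phi_v)=X_1$. Theorem 1 and Proposition 2 now give property 2.

By (3), $\mathbb P(G_v)\le e^{-m}$. On $F_v\setminus G_v$, site $v$ kills the true process, so $\mathbb P(F_v\setminus G_v)\le q_v$. Finally, color $\Lambda$ greedily with $(4L+1)^d$ colors so that sites within distance $2L$ have different colors. The events $F_v\setminus G_v$ within a color class $I$ are independent, and each prevents survival. Thus
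$$e^{-A}\le\prod_{v\in I}\big(1-\mathbb P(F_v\setminus G_v)\big),$$
which gives $\sum_{v\in I}\mathbb P(F_v\setminus G_v)\le A$. Summing over the colors proves property 3. ∎

### B.2 Cells and the choice of constants

Partition $\Lambda$ into a grid of boxes, called *cells*, with sides between $L$ and $2L$. If $N<L$, use a single cell. Let $k=3^d$. The *scope* $[c]$ of a cell $c$ consists of $c$ and the cells touching it, so $|[c]|\le k$. For a set $S$ of cells, write $[S]=\bigcup_{c\in S}[c]$. Note that $c\in[U]$ if and only if $[c]$ meets $U$. A set of cells is *connected* if it is connected under touching.

The event $F_c=\bigcup_{v\in c}F_v$ depends only on the variables in $[c]$. Write $F_S=\bigcap_{c\in S}F_c$. Each scope meets at most $k^2$ scopes, so any $S$ contains at least $|S|/k^2$ cells with pairwise disjoint scopes. Consequently,
$$\mathbb P(F_S)\le p^{|S|/k^2}\quad\text{if }\mathbb P(F_c)\le p\text{ for all }c\in S. \tag{4}$$

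Fix $p=p(d)>0$ small enough for the estimates in Sections B.3 and B.4. Call $c$ *bad* if $\mathbb P(F_c)>p$, and *good* otherwise. Let $\mathcal B$ be the set of bad cells and let $b=B(2L)^d$. We will need a number $\ell\ge0$ such that
$$b\,|\mathcal B\cap W|\le|W|+\ell\quad\text{for every connected set }W\text{ of cells}. \tag{5}$$

**Lemma 1.** *There are $\alpha=\alpha(d)$ and an admissible $m=m(d,B,R)$ such that $(2L)^de^{-m}\le p$ and the following hold. Under the hypotheses of Theorem 2, no cell is bad. Under those of Theorem 3, condition (5) holds with $\ell=b\log_2(2n^2)$, with probability at least $1-1/n$.*

*Proof.* Let $\bar p=(BL)^{-\alpha_0}$, where $\alpha_0=\alpha_0(d)$ is large and specified below. Take $m=\lceil c_dBR^d\rceil$. Since $BL\le5m^3$, we can choose $c_d$ so large that $m$ is admissible in Proposition 3 and $e^{-m}\le\bar p/2$. Now $BL$ is bounded by a fixed power of $2BR$, so we can choose $\alpha$ with $(4L+1)^d\epsilon\le\bar p/2$.

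By property 3 of Proposition 3, either hypothesis of Theorem 2 gives $\mathbb P(F_v)\le\bar p$ for every $v$. Either hypothesis of Theorem 3 gives $\mathbb E_Y\mathbb P(F_v)\le\bar p$. For large $\alpha_0$ we have $(2L)^d\bar p\le p$, which proves the first two assertions.

In Theorem 3, Markov's inequality shows that each cell is bad with probability at most $\eta=(2L)^d\bar p/p$. Whether $c$ is bad depends only on the local objects in $[c]$. These events are therefore independent for cells at pairwise distance at least $4$. So any $j$ distinct cells are all bad with probability at most $\eta^{j/7^d}$.

We finish with a lattice animal estimate, as in Martin (2002). Suppose $W$ violates (5) and contains $j$ bad cells. Then $j>\ell/b$ and $|W|<bj$. A walk around a spanning tree of $W$ lists these cells so that the successive distances sum to at most $2bj$. The number of such lists is at most
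$$n\,e^{j}\Big(\sum_{z\in\mathbb Z^d}e^{-\|z\|_\infty/(2b)}\Big)^j\le n(C_db^d)^j .$$
Choose $\alpha_0$ so that $C_db^d\eta^{1/7^d}\le1/2$ whenever $BL\ge2$. This choice depends only on $d$. The probability that (5) fails is then at most $2n2^{-\ell/b}=1/n$. ∎

### B.3 The unbiased estimator

We use a cluster expansion (see Scott and Sokal, 2005) and random truncation (Glynn and Rhee, 2014).

*Proof of Theorem 2, part 1.* The function $g=\varphi((\Phi_v))$ depends on a set $U$ of at most $kj$ cells. By Proposition 3, $\Pi\varphi$ is the mean of $g$ given that no $F_c$ occurs.

Split a set $S$ of cells into *components* by linking cells whose scopes meet, and let $\#S$ be the number of components. Call $S$ *attached* to a set $U'$ if the scope of each component meets $U'$. The empty set counts as attached. A breadth-first search from $U'$ identifies an attached set of size $s$ by at most $k|U'|+k^2s$ binary answers. Hence there are at most $2^{k|U'|+k^2s}$ such sets.

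Let $Z(U')$ be the probability that no $F_c$ with $c\notin[U']$ occurs, and let $Z=Z(\emptyset)>0$. Expand $\prod_c(1-1_{F_c})$ and separate the components whose scopes meet $U$. Independence gives
$$Z\,\Pi\varphi=\sum_{S\text{ attached to }U}(-1)^{|S|}\,\mathbb E[g1_{F_S}]\,Z(U\cup[S]). \tag{6}$$
For every $U'$ we also have
$$Z(U')=\sum_{S\text{ attached to }U'}(-1)^{|S|+\#S}\,\mathbb P(F_S)\,Z([S]). \tag{7}$$
To verify (7), expand $Z([S])$ by inclusion and exclusion. A set $S^*$ with exactly $i$ components whose scopes meet $U'$ contributes $(-1)^{|S^*|}\mathbb P(F_{S^*})\sum_{r=0}^i\binom ir(-1)^r$. Only $i=0$ remains, and those terms sum to $Z(U')$.

The term $S=\emptyset$ in (7) equals $Z$. Substituting (7) repeatedly into (6) therefore gives
$$\Pi\varphi=\sum_{r\ge0}\ \sum_{S_0,\dots,S_r}\pm\,\mathbb E[g1_{F_{S_0}}]\prod_{i=1}^r\mathbb P(F_{S_i}). \tag{8}$$
Here $S_0$ is attached to $U$, $S_1$ is attached to $U\cup[S_0]$, and $S_{i+1}$ is attached to $[S_i]$ for $i\ge1$. Only $S_0$ may be empty, and the signs are those in (6) and (7).

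With $C_1=2^{3k^2}$, at most $C_1^{s+|U|}$ sequences have total size $\sum_i|S_i|=s$. By (4), the remainder after $r$ substitutions is at most
$$Z^{-1}\|\varphi\|_\infty\sum_{s\ge r}C_1^{s+|U|}p^{s/k^2}.$$
For small $p$ this tends to zero. So (8) holds and converges absolutely.

Let $\omega^0,\omega^1,\dots$ be independent unconditioned copies of $\omega$, generated only where needed. Define
$$T_s=\sum_{\text{total size }s}\pm\,g(\omega^0)\prod_{i=0}^r1_{F_{S_i}}(\omega^i).$$
Then $\sum_s\mathbb ET_s=\Pi\varphi$, and (4) gives
$$\|T_s\|_2\le\|\varphi\|_\infty\,C_1^{s+|U|}\,p^{s/(2k^2)} .$$

Independently draw $\tau$ with $\mathbb P(\tau=s)=\pi_s=(1-\vartheta)\vartheta^s$, where $\vartheta=1/(2C_1)$. Set $S(\varphi)=T_\tau/\pi_\tau$. This has mean $\Pi\varphi$, and for small $p$,
$$\mathbb E\,S(\varphi)^2\le2\|\varphi\|_\infty^2C_1^{2|U|}\sum_{s\ge0}\big(2C_1^3p^{1/k^2}\big)^s\le4\|\varphi\|_\infty^2C_1^{2|U|}.$$
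Each $1_{F_c}$ and each $\Phi_v$ can be evaluated at expected cost at most $C$. The total expected cost is thus at most $C\sum_s2^{-s}(s+|U|)C_1^{|U|}$. Since $|U|\le kj$, both bounds follow. ∎

### B.4 The sampler

Assume (5). If there are bad cells, also assume $\kappa_{v,t}\le B$. Fix any family $\mathcal C$ of cells. In this subsection, $Z(U)$ is the probability that no $F_c$ with $c\in\mathcal C\setminus[U]$ occurs, and $Z=Z(\emptyset)>0$.

**Lemma 2.** *For every nonempty connected $W$,*
$$Z(W)/Z\le\Gamma(W):=(2e^k)^{|W|}e^\ell .$$
*Consequently, after conditioning on avoiding all $F_c$ with $c\in\mathcal C$, the variables in $W$ have density at most $\Gamma(W)$ with respect to their unconditioned law.*

*Proof.* For a good cell, put $F_c^0=F_c$ and $s_c=1$. For a bad cell, put
$$F^0_c=\bigcup_{v\in c}G_v,\qquad s_c=\exp\Big(-\sum_{v\in c}H_v\Big)\in[e^{-b},1].$$
In both cases $\mathbb P(F_c^0)\le p$, so (4) applies to these events. Define
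$$Z(U,U')=\mathbb E\Big[\prod_{c\in\mathcal C\setminus[U]}(1-1_{F_c^0})\prod_{c\in\mathcal C\setminus[U']}s_c\Big].$$
Integrating out the variables $E_v$ in bad cells shows that $Z(U)=Z(U,U)$.

Let $\emptyset\ne U\subseteq U'$ with $U'$ connected. Split the expectation according to the set $S\subseteq\mathcal C\cap[U]$ of cells for which $F_c^0$ occurs. For nonempty $S$, discard all other factors whose scopes meet $[S]$. Independence gives
$$Z(U,U')\le Z(\emptyset,U')+\sum_{S\ne\emptyset}p^{|S|/k^2}\,Z([S],U'\cup[S]). \tag{9}$$
Each set $U'\cup[S]$ is connected. Applying (5) to $[U']$ gives $Z(\emptyset,U')\le e^{k|U'|+\ell}Z$.

Let $\Theta$ be the maximum of $Z(U,U')/(2^{|U|}e^{k|U'|+\ell}Z)$ over all such pairs, and put $\xi=2^ke^{k^2}p^{1/k^2}$. For small $p$ we have $(1+\xi)^k\le3/2$. Then (9) yields
$$\Theta\le\max_{u\ge1}2^{-u}\Big(1+\Theta\big((3/2)^u-1\big)\Big)\le\frac12+\frac\Theta2 .$$
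So $\Theta\le1$, which proves the first claim. The density bound follows by discarding the constraints whose scopes meet $W$. ∎

Let $\nu$ be the law of $\omega$ conditioned to avoid all $F_c$ with $c\in\mathcal C$. Call a configuration *valid* if it avoids these events. Fix a cell $c_*\notin\mathcal C$ and let $h=1-1_{F_{c_*}}$.

Define a $\nu$-reversible Markov chain as follows. Start a walk at $c_*$. At each step it stops with probability $1/2$, and otherwise moves to a uniformly chosen cell in the scope of its current cell. Redraw the variables in the range $W$ of the walk from their unconditioned law, and accept if the result is valid.

Every connected $W$ containing $c_*$ is the range of a walk with $2|W|-2$ steps. It is therefore chosen with probability at least $(2k)^{-2|W|}$. We do not need this chain to mix quickly. We only need it to average the single function $h$.

**Lemma 3.** *In stationarity, the average $\bar h$ of $h$ over $T$ steps has variance at most $C_2^{1+\ell}/T$, where $C_2$ depends only on $d$.*

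*Proof.* We exchange parts of two independent copies, as in disagreement percolation (van den Berg, 1993). Let $(\omega,\omega')\sim\nu\otimes\nu$. Call $c\in\mathcal C$ *rigid* if it is bad, or if $F_c$ contains some configuration that takes each cell from either $\omega$ or $\omega'$. Let $\mathcal W$ be the scope of the component of $c_*$ in the set consisting of $c_*$ and the rigid cells. It is connected and contains $[c_*]$.

Exchange the two copies on $\mathcal W$ to obtain $(\tilde\omega,\tilde\omega')$. This leaves the rigid cells unchanged, so it is an involution that preserves the unconditioned product law. It also preserves validity of the pair. Indeed, the scope of a rigid cell lies entirely inside or entirely outside $\mathcal W$, and the event at a non-rigid cell is avoided by every mixture. Hence $(\tilde\omega,\tilde\omega')\sim\nu\otimes\nu$.

Since $h(\omega)=h(\tilde\omega')$, every $g\in L^2(\nu)$ satisfies
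$$\operatorname{Cov}_\nu(h,g)=\mathbb E\big[h(\omega)\,(g(\omega)-g(\tilde\omega))\big]. \tag{10}$$

Let $D_W(g)$ be the stationary mean squared increment of $g$ under the update of $W$. The Dirichlet form of the chain satisfies
$$\mathcal E(g)\ge\frac12\sum_W(2k)^{-2|W|}D_W(g),$$
where sums run over connected $W$ containing $c_*$. Because $\tilde\omega$ is valid, Lemma 2 applied to $\omega'$ gives
$$\mathbb E\big[(g(\omega)-g(\tilde\omega))^2;\ \mathcal W=W\big]\le\Gamma(W)D_W(g).$$
Applying the Cauchy–Schwarz inequality to (10), we obtain
$$\operatorname{Cov}_\nu(h,g)^2\le\sigma^2\mathcal E(g),\qquad \sigma^2=2\sum_W(2k)^{2|W|}\,\Gamma(W)\,\mathbb P(\mathcal W=W). \tag{11}$$

If $\mathcal W=W$, at least $|W|/k-1$ rigid cells have their scopes in $W$. By (5) and $b\ge2k$, at most $|W|/(2k)+\ell$ of them are bad. Under the unconditioned law, a good cell is rigid with probability at most $2^kp$. Select cells with disjoint scopes, take a union bound over subsets of $W$, and apply Lemma 2 to both copies. This gives
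$$\mathbb P(\mathcal W=W)\le\Gamma(W)^2\,2^{|W|}\,(2^kp)^{(|W|/(2k)-1-\ell)/k^2}.$$
At most $k^{2s}$ connected sets of size $s$ contain $c_*$. For small $p=p(d)$, the sum in (11) is therefore bounded by a convergent geometric series, and $2\sigma^2\le C_2^{1+\ell}$.

Finally, (11) implies that the spectral measure $\zeta$ of $h-\nu h$ satisfies $\int(1-\lambda)^{-1}\zeta(d\lambda)\le\sigma^2$ (Kipnis and Varadhan, 1986). The spectral theorem gives
$$\operatorname{Var}(\bar h)\le\frac2T\int\frac{\zeta(d\lambda)}{1-\lambda}\le\frac{2\sigma^2}{T}.\qquad∎$$

*Proof of Theorem 2, part 2, and of Theorem 3.* Start from an unconditioned $\omega$ and add the cells to $\mathcal C$ one at a time. To add $c_*$, run the chain above for $T$ steps and choose uniformly among the steps at which $h=1$. If there is no such step, stop and output a fixed point. After the last cell, output $(\Phi_v)$.

Suppose a stage starts from $\nu$. For any event $D$, the conditional probability of selecting a state in $D$ is $\overline{h1_D}/\bar h$, read as $0$ when $\bar h=0$. We have
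$$\Big|\frac{\overline{h1_D}}{\bar h}-\frac{\overline{h1_D}}{\nu h}\Big|\le\frac{|\bar h-\nu h|}{\nu h},\qquad \mathbb E\,\frac{\overline{h1_D}}{\nu h}=\nu(D\mid h=1).$$
Lemma 2, applied to $\mathcal C\cup\{c_*\}$ and $W=\{c_*\}$, gives $\nu h\ge e^{-k-\ell}/2$. By Lemma 3, the stage has total variation error at most $C_3^{1+\ell}/\sqrt T$, where $C_3$ depends only on $d$.

Markov kernels contract total variation, so the errors of the at most $n$ stages add. Take $T=\lceil C_3^{2+2\ell}n^2/\delta^2\rceil$. By Proposition 3, the law of the output is within $\delta$ of $\Pi$.

The walk lengths have geometric tails, and the algorithm makes $O(nT)$ cell draws and constraint evaluations on average. Each costs at most a constant times one plus the largest number of Poisson points in any cell drawn. The expected cost is therefore $O(nT\log(2nT))$.

By Lemma 1, we may take $\ell=0$ in Theorem 2. In Theorem 3, we may take $\ell=b\log_2(2n^2)$ with probability at least $1-1/n$. The algorithm does not need to know which cells are bad. ∎

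## C Supporting technical results for Section 6

*Proof of Proposition 4.* The update $\mathcal P_{v,t}$ involves only the $\psi_u$ with $u$ within distance $R_0+r$ of $v$. It therefore reads only coordinates within distance $R=R_0+2r$. We have $0\le V_{v,t}\le B$ and
$$\kappa_{v,t}=K_{v,t}-\mathcal P_{v,t}\psi_v\in[0,B].$$
Local objects indexed by sets more than $4R$ apart use observations more than $2r$ apart, so they are independent. Their law is translation invariant, and $\mathbb E_YA=n\,a(R_0)$. Theorem 3 applies. ∎

*Proof of Proposition 5.* We may assume $\Delta\ge2$. Take $R_0=\lfloor\log n/(2\log\Delta)\rfloor$. A ball of radius $R_0+2r$ has $O(\sqrt n)$ vertices, so $\mathcal P_{v,t}$, $K_{v,t}$ and $\kappa_{v,t}$ can be computed by enumeration in time $e^{O(\sqrt n)}$. The jump and killing rates at each vertex are at most $B$. One run of Algorithm 1 can thus be simulated by thinning $O(n)$ Poisson points on average.

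The slack is $A\le C_0ne^{-c_0R_0}=O(n^{1-c_0/(2\log\Delta)})$. Repeat the run until it survives. By Theorem 1, the result is exact and the expected number of runs is $e^A$. ∎

## References

Anand, K. and Jerrum, M. (2022). Perfect sampling in infinite spin systems via strong spatial mixing. *SIAM J. Comput.* 51.

Brown, A. (2024). A non-asymptotic error analysis for parallel Monte Carlo estimation from many short Markov chains. arXiv:2401.17963.

Burke, P. J. (1956). The output of a queuing system. *Oper. Res.* 4.

Cesi, F., Maes, C. and Martinelli, F. (1997). Relaxation of disordered magnets in the Griffiths' regime. *Comm. Math. Phys.* 188.

El Alaoui, A., Eldan, R., Gheissari, R. and Piana, A. (2023). Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

Feng, W., Guo, H. and Yin, Y. (2022). Perfect sampling from spatial mixing. *Random Structures Algorithms* 61.

Glynn, P. W. and Rhee, C.-H. (2014). Exact estimation for Markov chain equilibrium expectations. *J. Appl. Probab.* 51A.

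Holderrieth, P., Albergo, M. S. and Jaakkola, T. (2025). LEAPS: A discrete neural sampler via locally equivariant networks. *ICML*.

Jarzynski, C. (1997). Nonequilibrium equality for free energy differences. *Phys. Rev. Lett.* 78.

Kendall, W. S. (2004). Geometric ergodicity and perfect simulation. *Electron. Commun. Probab.* 9.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Liu, H., Wang, C., Yin, Y., Zhang, Y. and Zhou, C. (2026). A counting and sampling Lovász local lemma. arXiv:2608.08616.

Ma, R., Khemani, V. and Sang, S. (2025). Circuit-based characterization of finite-temperature quantum phases and self-correcting quantum memory. arXiv:2509.15204.

Martin, J. B. (2002). Linear growth for greedy lattice animals. *Stochastic Process. Appl.* 98.

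Moitra, A. (2019). Approximate counting, the Lovász local lemma, and inference in graphical models. *J. ACM* 66.

Neal, R. M. (2001). Annealed importance sampling. *Stat. Comput.* 11.

Qin, Q. and Hobert, J. P. (2021). On the limitations of single-step drift and minorization in Markov chain convergence analysis. *Ann. Appl. Probab.* 31.

Scott, A. D. and Sokal, A. D. (2005). The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *J. Stat. Phys.* 118.

Vaikuntanathan, S. and Jarzynski, C. (2008). Escorted free energy simulations: improving convergence by reducing dissipation. *Phys. Rev. Lett.* 100.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.* 152.

van den Berg, J. (1997). A constructive mixing condition for 2-D Gibbs measures with random interactions. *Ann. Probab.* 25.

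Wang, A. Q., Pollock, M., Roberts, G. O. and Steinsaltz, D. (2021). Regeneration-enriched Markov processes with application to Monte Carlo. *Ann. Appl. Probab.* 31.

Yin, C. and Khemani, V. (2026). Fast mixing and thermal phases from strong decay of correlations. arXiv:2611.17433.
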